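# A Contraction Proof of Convergence for the Discrete Approximation of Two-Stage Stochastic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the qualitative and quantitative convergence theorems of Chen, Sun and Xu for the discretized two-stage stochastic linear complementarity problem (SLCP). The proof rests on one observation: the projection map of the SLCP is a contraction for the $\mathcal L_2$-norm plus a small multiple of the supremum norm. Existence, uniqueness, boundedness, convergence and the error bound at every scenario then follow from Banach's fixed point theorem. The convergence is uniform, and the bounds hold for every partition with explicit constants.

**Key Words.** Two-stage stochastic linear complementarity problem, discrete approximation, contraction, error bound

## 1 Introduction

Let $\xi$ be a random vector whose distribution $P$ has compact support $\Xi\subset\mathbb R^l$. The two-stage stochastic linear complementarity problem asks for $x\in\mathbb R^n$ and a measurable $y:\Xi\to\mathbb R^m$, with $B(\xi)y(\xi)$ integrable, such that

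$$
\text{(SLCP)}\quad
\begin{cases}
0\le x\perp Ax+\mathbb E[B(\xi)y(\xi)]+q_1\ge0,\\
0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\text{for a.e. }\xi\in\Xi.
\end{cases}
\tag{1.1}
$$

Here $A$ and $q_1$ are constant, while $B,M,N,q_2$ are continuous matrix or vector valued functions of matching dimensions.

Problem (1.1) belongs to the stochastic variational inequalities of Chen, Pong and Wets [2] and of Rockafellar and Wets [9]. To reduce it to finitely many scenarios, Chen, Sun and Xu [4] partition $\Xi$ and average the data over each cell. For strongly monotone problems with compact convex support, their main results are that the discrete solutions converge [4, Theorem 3.1] and that, for Lipschitz data, the error at every scenario is of first order in the mesh size [4, Theorem 3.2].

The convergence proof in [4] eliminates $y$ by an active set formula and studies the resulting nonsmooth equation in $x$. It uses Schur complements, Clarke generalized Jacobians, a Lipschitz implicit function theorem and perturbation bounds for P-matrix problems. Chen, Shapiro and Sun [3] also eliminate $y$ in their analysis of sample average approximation.

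The simplest treatment we know, and the closest to ours, is that of Chen, Guo and Lee [1, Lemmas 2.1 and 3.2], for a related scheme with one representative point per cell. They solve the second stage, establish measurability through active sets, and prove that the reduced first stage map is Lipschitz and strongly monotone. They then invoke an existence theorem for nonlinear complementarity problems and derive their estimates by comparing variational inequalities. Their setting allows unbounded data and time-dependent distributions, which we do not consider. For one-stage problems, discretization by averaging was studied earlier by Gwinner and Raciti [6].

We treat both stages as a single fixed point equation, so no second stage solution map or reduced problem is needed. The projection contraction is the classical device of Lions and Stampacchia [8], and Dafermos [5] used it for sensitivity analysis. Its natural setting here is $\mathcal L_2$, where it gives no control of individual scenarios. We repair this by adding a small multiple of the supremum norm. Tuning a norm to obtain a contraction is also a familiar idea; see Hairer and Mattingly [7] for Markov chains. Our contribution is to combine these ideas, with two outcomes.

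- (i) One contraction estimate (Lemma 2.1) gives both solvability of (1.1) and stability in the supremum norm (Propositions 2.1 and 2.2).
- (ii) Applying the stability bound to the averaged data proves both convergence theorems of [4] (Theorems 3.1 and 3.2). The convergence is uniform, neither $\Xi$ nor the cells need be convex, and the mesh need not be small.

The distributionally robust model of [4] is not discussed here.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $a_+$ is the componentwise positive part of $a$, and $\bar K=\{1,\dots,K\}$. For a function $z$ on $\Xi$ we put $\|z\|_2=(\mathbb E\|z(\xi)\|^2)^{1/2}$ and $\|z\|_\infty=\sup_{\xi\in\Xi}\|z(\xi)\|$.

## 2 Fixed point structure of the two-stage SLCP

Collect the data of (1.1) in

$$
H(\xi)=\begin{pmatrix}A&B(\xi)\\N(\xi)&M(\xi)\end{pmatrix},\qquad
q(\xi)=\begin{pmatrix}q_1\\q_2(\xi)\end{pmatrix}.
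$$

The monotonicity hypothesis of [4] is in force from now on.

**Assumption 2.1.** *For some positive continuous function $\kappa$ and almost every $\xi$,*

$$
a^TH(\xi)a\ge\kappa(\xi)\|a\|^2\qquad\forall a\in\mathbb R^{n+m}.\tag{2.1}
$$

For fixed $a$, the set where (2.1) fails is a relatively open null subset of the support, so it is empty. Thus (2.1) holds on all of $\Xi$. Set

$$
\kappa_0=\min_{\xi\in\Xi}\kappa(\xi)>0,\qquad
\Lambda=\max_{\xi\in\Xi}\|H(\xi)\|,\qquad
t=\frac{\kappa_0}{\Lambda^2},\qquad
\theta=\frac{\kappa_0^2}{4\Lambda^2}\le\frac14 .
$$

Let $\mathcal Z$ be the space of bounded measurable functions $z=(u,v):\Xi\to\mathbb R^n\times\mathbb R^m$. Functions that agree almost everywhere are not identified. We equip $\mathcal Z$ with the norm

$$
\|z\|_\theta=\|z\|_2+\theta\|z\|_\infty .
$$

It is a Banach space, because

$$
\theta\|z\|_\infty\le\|z\|_\theta\le(1+\theta)\|z\|_\infty.\tag{2.2}
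$$

Call a pair $(G,g)$ *admissible* if $g\in\mathcal Z$ and $G$ is a measurable matrix function with

$$
a^TG(\xi)a\ge\kappa_0\|a\|^2,\qquad\|G(\xi)\|\le\Lambda\qquad
\forall\xi\in\Xi,\ a\in\mathbb R^{n+m}.\tag{2.3}
$$

In particular, $(H,q)$ is admissible. Define maps from $\mathcal Z$ to itself by

$$
\Pi(u,v)=\big((\mathbb E[u])_+,\,v_+\big),\qquad
T_{G,g}\,z=\Pi\big(z-t(Gz+g)\big).
$$

The following lemma shows that $\Pi$ expands distances by less than $I-tG$ shrinks them.

**Lemma 2.1.** *Let $(G,g)$ be admissible and $z,z'\in\mathcal Z$. Then*

- (i) $\|\Pi z-\Pi z'\|_2\le\|z-z'\|_2$ *and* $\|\Pi z-\Pi z'\|_\theta\le(1+\theta)\|z-z'\|_\theta$;
- (ii) $\|I-tG(\xi)\|\le1-2\theta$ *for every* $\xi\in\Xi$.

**Proof.** Part (i). Write $z-z'=(u,v)$. The positive part is nonexpansive and $\|\mathbb E[u]\|^2\le\mathbb E\|u\|^2$, so

$$
\|(\Pi z-\Pi z')(\xi)\|^2\le\mathbb E\|u\|^2+\|v(\xi)\|^2 .
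$$

Taking the expectation and the supremum over $\xi$ gives, respectively,

$$
\|\Pi z-\Pi z'\|_2\le\|z-z'\|_2,\qquad
\|\Pi z-\Pi z'\|_\infty\le\|z-z'\|_2+\|z-z'\|_\infty .
$$

Add $\theta$ times the second inequality to the first.

Part (ii). By (2.3),

$$
\|a-tG(\xi)a\|^2\le(1-2t\kappa_0+t^2\Lambda^2)\|a\|^2=(1-4\theta)\|a\|^2\le(1-2\theta)^2\|a\|^2.\qquad\blacksquare
$$

**Proposition 2.1.** *Put $C=25\Lambda^2/\kappa_0^3$.*

- (i) *For each admissible pair, $T_{G,g}$ has exactly one fixed point in $\mathcal Z$. It is the uniform limit of the iterates of $T_{G,g}$ started at $0$.*
- (ii) *If $z$ and $z'$ are the fixed points for admissible pairs $(G,g)$ and $(G',g')$, then*

$$
\|z'-z\|_\infty\le C\,\|(G'-G)z+g'-g\|_\infty
\qquad\text{and}\qquad
\|z'\|_\infty\le C\|g'\|_\infty.\tag{2.4}
$$

**Proof.** Part (i). By Lemma 2.1, $T_{G,g}$ is Lipschitz for $\|\cdot\|_\theta$ with constant $(1+\theta)(1-2\theta)\le1-\theta$. Apply Banach's fixed point theorem.

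Part (ii). Let $r=(G'-G)z+g'-g$. In the fixed point equations for $z'$ and $z$, the arguments of $\Pi$ differ by $(I-tG')(z'-z)-tr$. Hence, by Lemma 2.1,

$$
\|z'-z\|_\theta\le(1-\theta)\|z'-z\|_\theta+(1+\theta)t\|r\|_\theta .
$$

With (2.2) this yields $\theta^2\|z'-z\|_\infty\le(1+\theta)^2t\|r\|_\infty$. Since $(1+\theta)^2t/\theta^2\le C$, the first bound follows. The second is the case $g=0$, for which $z=0$. $\blacksquare$

To pass from fixed points to complementarity, note that for vectors $a$ and $b$,

$$
a=(a-tb)_+\iff\min(a,tb)=0\iff0\le a\perp b\ge0.\tag{2.5}
$$

**Proposition 2.2.** *The fixed point $z^*=(x^*,y^*(\cdot))$ of $T_{H,q}$ is continuous and solves (1.1), with the second stage satisfied at every $\xi\in\Xi$. Any solution $(x,y(\cdot))$ of (1.1) has $x=x^*$ and $y=y^*$ almost everywhere.*

**Proof.** The first component of $z^*$ is constant by the definition of $\Pi$, and (2.5) turns the equation $z^*=T_{H,q}z^*$ into (1.1) at every $\xi$. The iterates started at $0$ are continuous, and therefore so is $z^*$.

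Let $z=(x,y)$ be any solution. Second stage complementarity and (2.1) give $\kappa_0\|y(\xi)\|\le\|N(\xi)x+q_2(\xi)\|$ almost everywhere. After changing $y$ on a null set, we thus have $z\in\mathcal Z$, and $T_{H,q}z=z$ almost everywhere by (2.5). Lemma 2.1 now gives $\|z-z^*\|_2\le(1-2\theta)\|z-z^*\|_2$, so $\|z-z^*\|_2=0$. $\blacksquare$

**Remark 2.1.** The supremum norm alone need not give a contraction for any step size. Take $n=m=1$, $\xi$ uniform on $[-1,1]$, $A=M=1$, $N(\xi)=-B(\xi)=3\xi$ and $q=(-1,-1)$, so that (2.1) holds with $\kappa\equiv1$. Given any $t>0$, let $z\equiv(\varepsilon,\varepsilon)$ with $\varepsilon>0$ small. At $\xi=-1$, the function $T_{H,q}z-T_{H,q}0$ equals $\varepsilon(1-t,1+2t)$, whose squared norm is $\varepsilon^2(2+2t+5t^2)>\|z\|_\infty^2$.

## 3 The discretization scheme

### 3.1 Description of the scheme

Let $\{\Xi_i^K\}_{i\in\bar K}$ be a partition of $\Xi$ into measurable sets with $p_i^K=P(\Xi_i^K)>0$, and let $\Delta_K$ be the largest diameter of a cell. In [4] the cells are closed convex sets, whose common boundaries implicitly carry no probability. Assigning each boundary point to any one cell containing it gives a partition in our sense, with the same weights and averages and no larger diameters.

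For a continuous function $F$ on $\Xi$, write

$$
F_i^K=\frac1{p_i^K}\int_{\Xi_i^K}F(\xi)\,P(d\xi),\qquad
F^K(\xi)=F_i^K\quad\text{for }\xi\in\Xi_i^K .
$$

The discretized problem of [4] is

$$
\begin{cases}
0\le x\perp Ax+\sum_{i=1}^Kp_i^KB_i^K\mathbf y_i+q_1\ge0,\\
0\le\mathbf y_i\perp M_i^K\mathbf y_i+N_i^Kx+(q_2)_i^K\ge0,\qquad i\in\bar K.
\end{cases}
\tag{3.1}
$$

We identify $(\mathbf y_1,\dots,\mathbf y_K)$ with the step function $y$ equal to $\mathbf y_i$ on $\Xi_i^K$. For such a function,

$$
\sum_{i=1}^Kp_i^KB_i^K\mathbf y_i=\mathbb E[B^K(\xi)y(\xi)]=\mathbb E[B(\xi)y(\xi)].\tag{3.2}
$$

### 3.2 Qualitative and quantitative convergence

Let $\omega(\delta)$ be the supremum of $\|F(\xi)-F(\xi')\|$ over $F\in\{B,M,N,q_2\}$ and $\xi,\xi'\in\Xi$ with $\|\xi-\xi'\|\le\delta$. By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$. Averaging over the cell that contains $\xi$ gives

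$$
\|F^K(\xi)-F(\xi)\|\le\omega(\Delta_K),\qquad\xi\in\Xi,\quad F\in\{B,M,N,q_2\}.\tag{3.3}
$$

The first theorem contains [4, Theorem 3.1], where $y^K$ is shown to be bounded in $\mathcal L_1$ and convergent in $\mathcal L_2$.

**Theorem 3.1.** *Suppose that Assumption 2.1 is satisfied, and put $R=C\|q\|_\infty$.*

- (i) *Problem (3.1) has exactly one solution $z^K=(x^K,y^K(\cdot))$.*
- (ii) *For every partition, $\|z^K\|_\infty\le R$. Also $\|z^*\|_\infty\le R$.*
- (iii) *For every partition,*

$$
\|z^K-z^*\|_\infty\le C(1+3R)\,\omega(\Delta_K).\tag{3.4}
$$

*In particular, if $\Delta_K\to0$, then $x^K\to x^*$, and $y^K\to y^*$ uniformly on $\Xi$ and hence in $\mathcal L_2$.*

**Proof.** Part (i). Averaging preserves (2.3), so $(H^K,q^K)$ is admissible. By (2.5) and (3.2), the solutions of (3.1) are exactly the fixed points of $T_{H^K,q^K}$ that are constant on each cell. This map has a unique fixed point, which is constant on each cell because the iterates started at $0$ are.

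Part (ii). Use the second bound in (2.4) and $\|q^K\|_\infty\le\|q\|_\infty$.

Part (iii). We have

$$
(H^K-H)z^*+q^K-q=
\begin{pmatrix}
(B^K-B)y^*\\
(N^K-N)x^*+(M^K-M)y^*+q_2^K-q_2
\end{pmatrix}.
$$

By (3.3) and Part (ii), this has norm at most $(1+3R)\,\omega(\Delta_K)$ at every $\xi$. Apply the first bound in (2.4). $\blacksquare$

The first order rate of [4, Theorem 3.2] is obtained under the following additional hypothesis.

**Assumption 3.1.** *Each of $B,M,N,q_2$ is $L$-Lipschitz on $\Xi$.*

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 3.1 are satisfied. Let $\gamma=1/\mathbb E[\kappa(\xi)]$, and let $c$ and $h$ be the constant functions $c(\xi)=h(\xi)=C(1+3R)$. Then, for every partition,*

$$
\|x^K-x^*\|\le\gamma\,\mathbb E\big[\|B(\xi)\|c(\xi)\big]\,L\Delta_K\tag{3.5}
$$

*and*

$$
\|y^K(\xi)-y^*(\xi)\|\le h(\xi)\,L\Delta_K\qquad\forall\xi\in\Xi.\tag{3.6}
$$

**Proof.** Since $\omega(\Delta_K)\le L\Delta_K$, inequality (3.6) follows from (3.4).

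For (3.5), put $d=x^K-x^*$. By (3.2), both $z^K$ and $z^*$ satisfy the first line of (1.1). Denote the corresponding values of $Ax+\mathbb E[By]+q_1$ by $w^K$ and $w^*$. Complementarity gives

$$
d^T(w^K-w^*)=-(x^K)^Tw^*-(x^*)^Tw^K\le0 .
$$

Combining this with the expectation of (2.1) for $a=(d,0)$, and then using (3.6), we obtain

$$
\mathbb E[\kappa(\xi)]\,\|d\|^2\le d^TAd
\le-d^T\,\mathbb E\big[B(\xi)(y^K(\xi)-y^*(\xi))\big]
\le\|d\|\,\mathbb E\big[\|B(\xi)\|c(\xi)\big]L\Delta_K .
$$

This proves (3.5). $\blacksquare$
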